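# Characterization of Nonlinear Mechanisms with Finite Cumulant Rank in Cyclic Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The ranks of cumulant matrices reveal edges, feedback and the number of latent confounders in a bivariate linear non-Gaussian model. We ask whether a nonlinear mechanism can also keep these ranks finite, and so pass for finitely many confounders. We add one nonlinear source to the linear model, which covers both an additive noise mechanism and a confounder with nonlinear effects. Under regularity assumptions, we give a complete answer. The ranks are finite exactly when the source is an affine image of the sufficient statistic of a normal, gamma, beta or Pearson type IV family, where the gamma and beta densities may carry one extra linear factor. A nonlinear source therefore either raises the rank by at most four or makes it infinite. The exceptional sources allow an unconfounded one-way mechanism to produce the ranks of a missing edge, a reversed edge or a confounded cycle.

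## 1 Introduction

In a linear non-Gaussian model, each independent source contributes a rank-one term to suitable matrices of cumulants. Schkoda et al. (2024) and Chen et al. (2025) use this to orient an edge and count confounders. The paper *Identification of Causal Relationships in Linear Cyclic Models with Latent Variables*, cited below as [S], treats feedback through three matrices $J$, $M_X$ and $M_Y$. Its algorithm raises the presumed number of confounders until a rank deficiency appears, and its Appendix F applies the algorithm to nonlinear data. This suggests a question: **which nonlinear mechanisms can be absorbed into finitely many apparent confounders, and how many does it take?**

Nonlinear causal edges and nonlinear confounders have been studied through additive noise models (Hoyer et al., 2009; Janzing et al., 2009). Spirtes (2013) and Li et al. (2026) give conditions under which other rank constraints hold in nonlinear models. The closest result we know is Lemma 7 of Zhang & Hyvärinen (2009). It shows, under smoothness assumptions, that an unconfounded linear edge admits a reverse post-nonlinear model only with Gaussian or log-gamma noise. That result concerns two genuine independent sources. We allow any number of sources, allow cycles, and require only a rank deficiency, which can hold when no linear representation exists.

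A rank deficiency is a differential equation for the cumulant generating function. We show that it bounds the poles of every coefficient in a Laplace expansion, and that these bounds leave four curves, one for each type of real binary cubic. Their exponential families are, up to changes of variable, the main families of Pearson's (1895) system. Classifying laws through such expansions is in the spirit of Daniels (1980). The rational parametrization by slope in our proof is analogous to the Horn–Kapranov uniformization (Kapranov, 1991).

## 2 Preliminary

### 2.1 Linear model with one nonlinear source

The observed pair $\mathbf V=(X,Y)^\top$ satisfies

$$\mathbf V=\mathbf B\mathbf V+\mathbf\Lambda\mathbf L+\gamma(T)+\mathbf E. \tag{1}$$

Here $\mathbf I-\mathbf B$ is invertible and $\mathbf L$ has finitely many entries. The entries of $\mathbf L$ and $\mathbf E$ have all moments, may be constant, and together with $T$ are mutually independent. Deleting $\gamma(T)$ gives the model of [S]. Taking $\mathbf B=0$, $\mathbf\Lambda=0$, $E_X=0$ and $\gamma(T)=(T,f(T))$ gives the additive noise model $Y=f(X)+E_Y$.

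**Assumption 1.**

1. The curve $\gamma:I\to\mathbb R^2$ is injective and real analytic on an open interval, with $\gamma'\ne0$. Its curvature has finitely many zeros, and its total absolute curvature is finite.
2. When $\gamma$ is parametrized by arc length, $T$ has a bounded, continuous, positive density $p$ on $I$.
3. $\mathbb E e^{\varepsilon|\gamma(T)|}<\infty$ for some $\varepsilon>0$.

Part 1 holds for the graph of any analytic $f$ whose second derivative has finitely many zeros. Examples are nonlinear polynomials, $e^x$, $\log x$ and $\tanh x$. The whole assumption is preserved by invertible affine maps of the plane.

### 2.2 Cumulant matrices

Let $C_{i,j}$ be the joint cumulant of $i$ copies of $X$ and $j$ copies of $Y$. Let $K(s,t)=\sum C_{i,j}s^it^j/(i!\,j!)$, as a formal series. For $d\ge0$, consider the rows

$$(C_{i+d,j},\ C_{i+d-1,j+1},\ \dots,\ C_{i,j+d}).$$

The matrix $J_d$ stacks those with $i,j\ge1$. The matrices $M_{X,d}$ and $M_{Y,d}$ stack those with $i\ge1,j\ge0$ and with $i\ge0,j\ge1$. The matrices of [S] keep the rows of two total orders $k_1,k_2$. We keep all orders and define the **cumulant ranks**

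$$\rho_J=\sup_d\operatorname{rank}J_d,\qquad \rho_X=\sup_d\operatorname{rank}M_{X,d},\qquad \rho_Y=\sup_d\operatorname{rank}M_{Y,d}.$$

As in classical apolarity, identify $(c_0,\dots,c_d)$ with the form $P=\sum_k c_k\partial_s^{d-k}\partial_t^k$. It lies in $\ker J_d$ exactly when $P\partial_s\partial_tK=0$. Multiples of a kernel form are kernel forms. Hence $\rho_J$ is the least degree of a nonzero form annihilating $\partial_s\partial_tK$, and is infinite if none exists. The same holds for $\rho_X$ with $\partial_sK$, and for $\rho_Y$ with $\partial_tK$. The three ranks are thus finite or infinite together.

A linear source with loadings $(a,b)$ adds a *ridge term* $g(as+bt)$ to $K$, which $b\partial_s-a\partial_t$ annihilates. A form annihilates a finite sum of nonpolynomial ridge terms with distinct directions exactly when it contains all the corresponding factors. To see this, isolate one term by applying the factors of the others. Non-Gaussian sources give nonpolynomial terms (Marcinkiewicz, 1939).

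Consequently, suppose a linear model has non-Gaussian sources with distinct directions, including $l$ confounders that load on both variables. Its ranks are:

| Structure | $(\rho_J,\rho_X,\rho_Y)$ |
|---|---|
| no edge | $(l,\ l+1,\ l+1)$ |
| $X\to Y$ | $(l+1,\ l+1,\ l+2)$ |
| $Y\to X$ | $(l+1,\ l+2,\ l+1)$ |
| cycle | $(l+2,\ l+2,\ l+2)$ |

For a cycle, [S] reports $\operatorname{rank}J=l+1$ because its matrix has only $l+1$ columns.

## 3 Intuition

Let $X$ be standard exponential and $Y=\log X+E_Y$. Then

$$K(s,t)=\log\Gamma(1+t)-(1+t)\log(1-s)+K_{E_Y}(t). \tag{2}$$

For $i\ge1$ we get $C_{i,1}=(i-1)!$ and $C_{i,j}=0$ for $j\ge2$. Only the first column of $J$ is nonzero, at every order and for every noise law. The rank criterion reports one confounder and no edge, although there is an edge and no confounder.

To see why such examples are rare, tilt the law of $\gamma(T)$ so that it concentrates near the point where the curve has slope $u$. Laplace's method expands the cumulant generating function with coefficients $g_1(u),g_2(u),\dots$. Finite rank forces each $g_k$ to be rational, with poles of order at most $k+O(1)$.

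A cusp of the curve would create poles of order at least $2k$, even if it lies on the complex continuation of the curve. Nearly every singularity of the density would do the same. Excluding them determines the curve, and determines the density up to a polynomial factor. An elementary argument about lines and a triangle then bounds the degree of that factor.

## 4 Identifiability and Method

### 4.1 Identifiability

The answer consists of the following four families.

**Table 1.** Nonlinear sources with finite cumulant rank.

| Family | Curve $z(u)$ | Range | Density of $U$, up to a constant |
|---|---|---|---|
| normal | $(u,\ u^2)$ | $\mathbb R$ | $e^{-u^2/2}$ |
| gamma | $(\log u,\ u)$ | $(0,\infty)$ | $(1+cu)u^{\alpha-1}e^{-u}$, with $\alpha>0$, $c\ge0$ |
| beta | $(\log u,\ \log(1-u))$ | $(0,1)$ | $(1+cu)u^{\alpha-1}(1-u)^{\beta-1}$, with $\alpha,\beta>0$, $c>-1$ |
| type IV | $(\arctan u,\ \log(1+u^2))$ | $\mathbb R$ | $(1+u^2)^{-\beta}e^{\alpha\arctan u}$, with $\alpha\in\mathbb R$, $\beta>\frac12$ |

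**Theorem 1.** *Let $X$ and $Y$ follow Eq. (1) under Assumption 1. If $\rho_J<\infty$, then $\gamma(I)$ is an invertible affine image of an arc of a curve in Table 1.*

Theorem 1 restricts the mechanism whatever the law of its input. A curve with an inflection point has infinite rank, and so does every algebraic curve other than a parabola. The next theorem determines the law.

**Theorem 2.** *Let $X$ and $Y$ follow Eq. (1) under Assumption 1. Then $\rho_J<\infty$ if and only if $\gamma(T)$ is distributed as an invertible affine image of $z(U)$ for a row of Table 1. In that case*

$$\rho_J\le\rho_J^0+4,$$

*where $\rho_J^0$ is the rank after deleting $\gamma(T)$ from Eq. (1). The constant $4$ is optimal.*

The factor $1+cu$ takes the classification outside the Pearson system. For example, it admits the distribution of Lindley (1958). Truncations are excluded, so a bounded nonlinear source always has infinite rank.

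Call a form *split* if it is a product of pairwise nonproportional real linear factors. In every linear model, some $J_d$ has a kernel form $P$ for which $P\partial_s\partial_t$ is split.

**Theorem 3.** *Let $X$ and $Y$ follow Eq. (1) under Assumption 1. Some $J_d$ has a kernel form $P$ with $P\partial_s\partial_t$ split if and only if the source belongs to the beta family in Theorem 2.*

The exceptions are few, but they reach all five causal graphs considered in [S].

**Theorem 4.** *For each of the following linear structures, some unconfounded model $Y=f(X)+E_Y$ satisfying Assumption 1 has the same ranks $(\rho_J,\rho_X,\rho_Y)$: one confounder with no edge, with $X\to Y$, with $Y\to X$, or with a cycle; and a cycle without confounders.*

### 4.2 Method

The theorems give two population-level checks for a detected rank deficiency.

1. Append rows of higher orders while keeping the number of columns fixed. By Theorem 2, a nonlinear source outside Table 1 restores full column rank after finitely many orders.
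2. Check that $P\partial_s\partial_t$ is split for a kernel form $P$. By Theorem 3, this also exposes the normal, gamma and type IV families.

No observational check exposes the entire beta family, as Case 4 below shows.

## 5 Examples

We use exact calculations in place of simulations. In every case the true graph is $X\to Y$ without confounding.

**[Case 1]:** $X$ is standard exponential and $Y=\log X+E_Y$.

**[Case 2]:** $X$ is standard normal and $Y=X^2+E_Y$.

**[Cases 3–5]:** Let $n\in\{0,1\}$. Let $U$ have density proportional to $(1+u)^n$ on $(0,1)$, and let $G$ be an independent gamma variable with shape $n+2$ and scale one. Set

$$X=\log\frac U{1-U},\qquad Y=\mu X+\log(1+e^X)-\log G.$$

| Case | $(\rho_J,\rho_X,\rho_Y)$ | Linear reading |
|---|---|---|
| 1 | $(1,2,2)$ | no edge, one confounder |
| 2 | $(2,2,3)$ | $X\to Y$, one confounder |
| 3: $n=1,\ \mu=0$ | $(2,3,2)$ | $Y\to X$, one confounder |
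| 4: $n=0,\ \mu=2$ | $(2,2,2)$ | cycle, no confounder |
| 5: $n=1,\ \mu=2$ | $(3,3,3)$ | cycle, one confounder |

Case 4 has exactly the law of a linear cycle with Gumbel noises, up to scale and sign. It rests on the classical beta–gamma independence (see Lukacs, 1955) and is a sheared version of the example of Zhang & Hyvärinen (2009).

## 6 Conclusion

Finite cumulant rank characterizes a short list of nonlinear sources: four Pearson families and two extensions by a linear factor. This holds with feedback and with any finite number of linear confounders.

The result concerns one nonlinear source and all cumulant orders together, so it does not exclude accidental deficiencies at finitely many orders. It also needs an exponential moment, which fails when $e^X$, $X^3$ or $1/X$ is applied to an exponential variable. Heavier tails and several nonlinear sources are not treated here.

## References

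- [S] *Identification of causal relationships in linear cyclic models with latent variables.* Manuscript.
- S. Agmon and L. Hörmander (1976). Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30.
- W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai and K. Zhang (2025). Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711.
- H. E. Daniels (1980). Exact saddlepoint approximations. *Biometrika* 67.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf (2009). Nonlinear causal discovery with additive noise models. *NIPS* 21.
- D. Janzing, J. Peters, J. Mooij and B. Schölkopf (2009). Identifying confounders using additive noise models. *UAI*.
- M. Kapranov (1991). A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Math. Ann.* 290.
- Z. Li et al. (2026). Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241.
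- D. V. Lindley (1958). Fiducial distributions and Bayes' theorem. *J. Roy. Statist. Soc. B* 20.
- E. Lukacs (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26.
- J. Marcinkiewicz (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44.
- K. Pearson (1895). Skew variation in homogeneous material. *Phil. Trans. Roy. Soc. A* 186.
- D. Schkoda, E. Robeva and M. Drton (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- P. Spirtes (2013). Calculation of entailed rank constraints in partially non-linear and cyclic models. *UAI*.
- K. Zhang and A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *UAI*. arXiv:1205.2599.

## A Proofs

### A.1 Proof of Theorem 1

Let $Z=(\mathbf I-\mathbf B)^{-1}\gamma(T)$. By affine invariance we may write $Z=\gamma(T)$, with $\gamma$ parametrized by arc length. Put $\Phi(\xi)=\mathbb Ee^{\langle\xi,Z\rangle}$.

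The series $K$ is $\log\Phi$ plus finitely many ridge terms. So $\rho_J<\infty$ gives a nonzero real form $P$, of some degree $d\ge2$, with $P(\partial)\log\Phi=0$ near the origin. The expression

$$\mathcal P[\Phi]=\Phi^d\,P(\partial)\log\Phi$$

is a homogeneous polynomial of degree $d$ in $\Phi$ and its derivatives. By analytic continuation, $\mathcal P[\Phi]=0$ whenever $\operatorname{Re}\xi$ is interior to the convex set on which $\Phi$ is finite. The existence of such a form is preserved by invertible affine changes of $Z$.

**1) The curve has an exposed arc.** Call an open cone *exposing* if, for each $\xi$ in it:

- $\langle\xi,\gamma\rangle$ has a unique maximizer in $I$;
- the curvature there is nonzero;
- the upper limits of $\langle\xi,\gamma\rangle$ at both ends of $I$ are below the maximum.

We show that such a cone exists. The tangent angle $\vartheta$ is bounded and is strictly monotone on each of finitely many intervals. Hence, outside finitely many directions $\xi$, the critical points of $\langle\xi,\gamma\rangle$ locally form finitely many analytic branches $z_k(\xi)=\gamma(\tau_k(\xi))$, all with nonzero curvature.

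1.1) Suppose $\vartheta$ is monotone and its range has length at most $\pi$. For a suitably oriented normal $\xi$ at any point, $\langle\xi,\gamma\rangle$ increases strictly up to that point and decreases strictly after it. An exposing cone therefore exists.

1.2) Suppose $I$ is bounded. The curve has limits at both ends and is not contained in the segment joining them. On some open cone, the supremum of $\langle\xi,\gamma\rangle$ thus exceeds both end values and is attained at critical points. The functions $\langle\xi,z_k(\xi)\rangle$ have distinct gradients $z_k(\xi)$. On a smaller open cone one of them is strictly largest, and that cone is exposing.

1.3) We show that if 1.1 does not apply, then 1.2 does. In this situation there is a small closed disc $\Omega$, not containing the origin, on which there are $n\ge2$ branches. For $g\in L^1(I)\cap L^2(I)$ put

$$\mathcal S_\lambda g(\xi)=\sqrt\lambda\int_I e^{i\lambda\langle\xi,\gamma(\tau)\rangle}g(\tau)\,d\tau .$$

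These operators are bounded from $L^2(I)$ to $L^2(\Omega)$, uniformly in $\lambda$. Indeed, split $I$ into finitely many intervals, on each of which $|\gamma_1'|\ge1/2$ after a rotation, and apply Plancherel's theorem in $\xi_1$.

For $g\in C_c^\infty(I)$, stationary phase gives

$$\mathcal S_\lambda g(\xi)=\sum_{k=1}^n c_k(\xi)\,g(\tau_k(\xi))\,e^{i\lambda\langle\xi,z_k(\xi)\rangle}+o(1) \tag{3}$$

uniformly on $\Omega$, with continuous nonvanishing $c_k$. The sum also defines uniformly bounded operators from $L^2(I)$ to $L^2(\Omega)$, because each $\tau_k$ is a submersion. By density, Eq. (3) holds for all $g\in L^1\cap L^2$, with the error tending to zero in $L^2(\Omega)$. This form of stationary phase goes back to Agmon & Hörmander (1976).

Apply Eq. (3) to $g=\gamma^\alpha p$ for every multi-index $\alpha$, as Assumption 1 permits. Its left side is $\sqrt\lambda\,(\partial^\alpha\Phi)(i\lambda\xi)$. Along a diagonal subsequence, all the errors tend to zero for almost every $\xi$.

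Fix such a $\xi$ and pass to a further subsequence along which the $n$ exponentials converge. Then, for all $\alpha$,

$$\sqrt\lambda\,(\partial^\alpha\Phi)(i\lambda\xi)\to\partial^\alpha G(0),\qquad G(\eta)=\sum_k a_ke^{\langle\eta,z_k\rangle},\quad a_k\ne0.$$

By homogeneity, every derivative of $\mathcal P[G]$ vanishes at the origin, so $\mathcal P[G]\equiv0$.

Order the $z_k$ by a generic linear functional, and let $z_1,z_2$ be the top two. The point $(d-1)z_1+z_2$ is a sum of $d$ of the $z_k$ in only one way. Linearizing $\mathcal P$ at $a_1e^{\langle\eta,z_1\rangle}$ shows that the coefficient of this exponent in $\mathcal P[G]$ is $a_1^{d-1}a_2P(z_2-z_1)$. Hence $P(z_2-z_1)=0$.

It follows that some difference $z_j(\xi)-z_k(\xi)$, with $j\neq k$, lies on a fixed line for a set of $\xi$ of positive measure. By analyticity it does so on all of $\Omega$. Its derivatives lie on that line and are also orthogonal to $\xi$, so they vanish. Two subarcs are therefore translates:

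$$\gamma(c\pm\tau)=\gamma(\tau)+v,\qquad v\ne0.$$

By analyticity this holds wherever both sides are defined. The minus sign is impossible at $\tau=c/2$. The plus sign makes the curvature periodic, and finite total curvature then forces $I$ to be bounded.

**2) The Laplace coefficients are rational.** Take any linear coordinates $(x,y)$. Shrink the exposed arc, and change the sign of $y$ if necessary, so that the arc is a convex graph. Parametrize it by its slope $u\in\mathcal U$:

$$dz=(1,u)R(u)\,du,\qquad R>0.$$

The law of $Z$ on this arc is $w(u)\,du$, with $w$ continuous and positive. Put $W=\log w$ and $F(s,t)=\Phi(s,-t)$. We keep the name $P$ for the form annihilating $\log F$.

For $t>0$ and $\sigma=s/t\in\mathcal U$, write

$$\sigma x(u)-y(u)=h(\sigma)-\psi(u),\qquad \psi(u)=\int_\sigma^u(v-\sigma)R(v)\,dv,\qquad h''=R.$$

The rest of the curve contributes an exponentially smaller amount to $F$. Laplace's method gives, locally uniformly as $\lambda\to\infty$,

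$$\log F(\lambda s,\lambda t)=\lambda t\,h(\sigma)+\tfrac12\log\frac{2\pi}{\lambda t}+g_0(\sigma)+o(1),\qquad g_0=W-\tfrac12\log R. \tag{4}$$

The form $P$ annihilates the left side for every $\lambda$. Taking limits in the sense of distributions, it annihilates first $t\,h(s/t)$ and then $g_0(s/t)-\frac12\log t$. Differentiating in $s$, it annihilates $t^{-1}R(s/t)$ and $t^{-1}g_0'(s/t)$.

Put $\Pi(u)=P(1,-u)$, a nonzero polynomial of degree at most $d$. For any distribution $H$ on $\mathcal U$ and any $j\ge0$,

$$P(\partial_s,\partial_t)\big[t^{-j-1}H^{(j)}(s/t)\big]=t^{-j-1-d}\,(\Pi H)^{(j+d)}(s/t). \tag{5}$$

One checks this for $\partial_s$ and $\partial_t$ and iterates. Therefore

$$\Pi R\ \text{ and }\ \Pi g_0'\ \text{ are polynomials on }\mathcal U. \tag{6}$$

Shrink $\mathcal U$ to avoid the roots of $\Pi$. Then $R$ and $W'$ are rational there, and $w$ is analytic. The error in Eq. (4) now has a full expansion $\sum_{k\ge1}g_k(\sigma)(\lambda t)^{-k}$.

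By induction, $P$ annihilates each $t^{-k}g_k(s/t)$. Eq. (5) with $j=k-1$ shows that $g_k$ is the $(k-1)$st derivative of a polynomial divided by $\Pi$. Thus

$$g_k\text{ is rational, and its poles in }\mathbb C\text{ have order less than }k+d. \tag{7}$$

**3) Two properties of the coefficients.**

3.1) The product $R^kg_k$ is a universal polynomial in $R^{(i)}/R$ and $W^{(i)}$, $i\ge1$. It is homogeneous of weight $2k$ when both of these have weight $i$. This follows by substituting $u=\sigma+(\lambda tR(\sigma))^{-1/2}v$ in the Laplace integral and expanding.

3.2) Let $S(\varepsilon)=\sum S_j\varepsilon^j$ be the critical value of $\varepsilon W-\psi$ near $u=\sigma$. Then $g_k$ has degree at most $k+1$ in the derivatives of $W$, and its part of degree $k+1$ is $S_{k+1}$.

To prove this, apply Laplace's method with the parameter $\varepsilon$, integrating over a small neighborhood of $\sigma$. Uniformly for small $\varepsilon$, as $\eta\downarrow0$,

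$$\log\int e^{(\varepsilon W-\psi)/\eta}\,du\sim\frac{S(\varepsilon)}\eta+\tfrac12\log\eta+\sum_{j\ge0}e_j(\varepsilon)\eta^j,$$

with smooth $e_j$. Setting $\varepsilon=N\eta$ replaces $W$ by $NW$ in the original integral. The coefficient of $\eta^k$ is then $S_{k+1}N^{k+1}$ plus a polynomial in $N$ of degree at most $k$.

Both properties are algebraic identities, so they also hold for complex data and for the rational continuations of $R$, $W'$ and $g_k$.

**4) The possible singularities.** Fix $u_0\in\mathbb C$. Write $R\sim c_0(u-u_0)^m$, with $c_0\ne0$ and $m\in\mathbb Z$. Let $r\ge0$ be the pole order of $W'$ at $u_0$.

4.1) *If $r\ge2$, then $r\le-m$.*

By 3.1 and 3.2, $g_k$ has a pole of order at most

$$km+2k+(k+1)(r-1)=k(m+r+1)+r-1.$$

The coefficient at this order is $S_{k+1}$, computed at $\sigma=1$ for the leading terms $R=c_0v^m$ and $W=c_1v^{1-r}$, where $c_1\ne0$.

Suppose $m+r\ge1$. By (7), these coefficients vanish for large $k$, so this $S$ is a polynomial. Its critical point $v=v(\varepsilon)$ satisfies

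$$\varepsilon=\frac{c_0(v-1)v^{m+r}}{c_1(1-r)},\qquad S'(\varepsilon)=c_1v^{1-r}.$$

Then $v^{1-r}$ is a polynomial in $v$, a contradiction.

4.2) *If $m\ge0$, then $m=0$, $r\le1$, and the residue $\nu$ of $W'$ is $0$ or $1$.*

By 4.1, $r\le1$. By 3.1, the coefficient of $(u-u_0)^{-k(m+2)}$ in $g_k$ is $c_0^{-k}g_k^*$, where $g_k^*$ is computed for $R=v^m$, $w=v^\nu$ and $\sigma=1$. By (7), $g_k^*=0$ for large $k$. Hence

$$A(\eta)=\exp\sum_{k\ge1}g_k^*\eta^k=\sum_{k\ge0}A_k\eta^k$$

is entire and has no zeros.

For these data, $\psi'(v)=(v-1)v^m$. The function $\omega=\operatorname{sgn}(v-1)\sqrt{2\psi(v)}$ is an analytic diffeomorphism from $(0,\infty)$ onto $(-\omega_0,\infty)$, where $\omega_0=\sqrt{2\psi(0)}$. Put

$$\phi(\omega)=v^\nu\frac{dv}{d\omega}=\frac{\omega\,v^{\nu-m}}{v-1}.$$

Gaussian integration gives $A_k=(2k-1)!!\,\phi^{(2k)}(0)/(2k)!$. So $\phi(\omega)+\phi(-\omega)$ extends to an entire function. Since $\phi$ is analytic at $\omega_0$, it extends analytically across $-\omega_0$.

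A local coordinate at $-\omega_0$ is

$$\zeta=\frac{\omega_0^2-\omega^2}2=\frac{v^{m+1}}{m+1}\Big(1-\frac{m+1}{m+2}\,v\Big).$$

Thus $v^{\nu-m}/(1-v)=c_2\zeta^j(1+O(\zeta))$ as $v\downarrow0$, for some integer $j\ge0$ and some $c_2\ne0$. Leading terms give $\nu-m=j(m+1)$. If $m\ge1$, the next terms give $1=-j(m+1)/(m+2)$, which is impossible.

So $m=0$, $\nu=j$ and $\phi=(1+\omega)^j$. Now $A(\eta)=1+\binom j2\eta+\cdots$ is a polynomial without zeros, and therefore $j\le1$.

**5) The four curves.** By 4.2, $R$ has no zeros in $\mathbb C$. So $R=1/D$ for a real polynomial $D$.

A linear change of coordinates acts on the slope by a real Möbius map, and steps 2–4 apply in all coordinates. The differential $dz=(1,u)\,du/D(u)$ therefore has no zero at $u=\infty$ either. Its order there is $\deg D-3$. Hence $\deg D\le3$, and $dz$ has exactly three poles on the Riemann sphere, counted with multiplicity.

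These poles are invariant under conjugation and lie off the arc. They form a triple point, a double and a simple point, three real points, or one real point and a conjugate pair. A real Möbius map and a scalar multiple of $z$ give, respectively,

$$D=1,\qquad D=u,\qquad D=u(1-u),\qquad D=1+u^2, \tag{8}$$

with the arc inside the range in Table 1. Integrating $dz$ gives the curves of Table 1, up to invertible affine maps.

Each of these curves has infinite length in both directions. Its arc length parametrization, suitably shifted and oriented, agrees with $\gamma$ on a subinterval. By analyticity it agrees with $\gamma$ on all of $I$. $\square$

### A.2 Proof of Theorem 2

We first record four integrals. Let $q(u)=\sum_{k\le n}q_ku^k$ be monic of degree $n$. Let $(a)_k$ denote the rising factorial, and let $N$ be standard normal. Put $v=u$ in the beta case and $v=(1+iu)/2$ in the type IV case. In those two cases write $q(u)=\tilde q(v)=\sum_kr_kv^k(1-v)^{n-k}$.

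The Gaussian integral, Euler's two integrals and Cauchy's beta integral give, wherever they converge,

$$\begin{aligned}
\int_{\mathbb R}q\,e^{au-bu^2/2}\,du&=\sqrt{2\pi}\,b^{-n-1/2}e^{a^2/(2b)}\,Q, & Q&=\textstyle\sum_k q_kb^{n-k}\,\mathbb E(a+\sqrt b\,N)^k,\\
\int_0^\infty q\,u^{a-1}e^{-bu}\,du&=\Gamma(a)\,b^{-a-n}\,Q, & Q&=\textstyle\sum_k q_k(a)_kb^{n-k},\\
\int_0^1q\,v^{a-1}(1-v)^{b-1}\,du&=\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b+n)}\,Q, & Q&=\textstyle\sum_k r_k(a)_k(b)_{n-k},\\
\int_{\mathbb R}q\,v^{a-1}(1-v)^{b-1}\,du&=\frac{4\pi(-1)^n\Gamma(1-a-b-n)}{\Gamma(1-a)\Gamma(1-b)}\,Q, & Q&=\textstyle\sum_k r_k(a)_k(b)_{n-k}.
\end{aligned}\tag{9}$$

In each line $Q(a,b)$ is a polynomial of degree $n$. The logarithm of the factor before $Q$ is annihilated by a cubic form. This form is $\partial_a^3$ in the first line, $\partial_a^2\partial_b$ in the second, and $\partial_a\partial_b(\partial_a-\partial_b)$ in the last two.

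These integrals are the transforms $\Phi$ of the measures $q(u)e^{\langle\theta,z(u)\rangle}du$ on the four full curves, up to an invertible affine substitution and a factor with affine logarithm. In the last line the substitution is complex, with $b=\bar a$ at real points, and the cubic is real up to a scalar.

**1) The "if" part.** In Table 1 we have $n\le1$, so $\log Q$ is a constant or a single ridge term. A form of degree at most four therefore annihilates $\log\Phi$. Multiplying it by a kernel form of degree $\rho_J^0$ for the linear part gives $\rho_J\le\rho_J^0+4$.

In the beta family with $c\ne0$, $\log\Phi$ has four nonpolynomial ridge terms, in $a$, $b$, $a+b$ and $(1+c)a+b$. A generic linear map keeps their directions away from the axes and from those of the linear sources. For non-Gaussian linear sources, Section 2.2 then gives equality.

**2) The "only if" part.** Use the coordinates of (8). By Theorem 1, the curve corresponds to a subinterval $\mathcal U_0$ of the range in Table 1.

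2.1) *The form of the density.* Let $q$ be the monic polynomial with a simple root at each pole of $W'$ in $\mathbb C$ that is not a root of $D$. It is real and coprime to $D$. By 4.1 and 4.2 of A.1, $D\,(W'-q'/q)$ is a polynomial.

At infinity, $dz$ has a pole of order $3-\deg D\ge1$. Apply 4.1 in coordinates where this point is finite. Changing the slope parameter adds only simple poles to $dW$, so $W'\,du$ has a pole of order at most $3-\deg D$ at infinity. It follows that

$$W'=\frac{q'}q+\frac{\theta_1+\theta_2u}D,\qquad\text{and hence}\qquad w\propto q(u)e^{\langle\theta,z(u)\rangle}$$

on the exposed arc, for some $\theta\in\mathbb R^2$.

The whole curve is now known to be strictly convex, so (6) holds on all of $\mathcal U_0$. Thus $W'$ is the same rational function throughout $\mathcal U_0$, apart from finitely many points. Since $w$ is continuous and positive, the formula for $w$ holds on $\mathcal U_0$ with a single constant, and $q$ has no root there.

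2.2) *The interval is the full range.* Suppose an endpoint of $\mathcal U_0$ is interior to the range. After a translation, a shear and possibly a reflection, the curve is a convex graph $y=f(x)$ over an interval $(0,x_1)$, with $f(x)\sim c_3x^2$ at zero. The density of $x$ is asymptotic to $c_4x^\nu$, where $\nu\in\{0,1\}$ and $c_3,c_4>0$.

For small $\delta$ we have $f(x)\ge c_3x^2/2$ when $x\le\delta$, and $f(x)\ge c_3\delta x/2$ when $x>\delta$. Dominated convergence gives

$$\lambda^{\nu+1}F(\lambda s,\lambda^2t)\to F_\infty(s,t)=c_4\int_0^\infty x^\nu e^{sx-c_3tx^2}\,dx,$$

locally uniformly for $s\in\mathbb R$ and $t>0$.

The logarithm of the left side is annihilated by $P(\lambda^{-1}\partial_s,\lambda^{-2}\partial_t)$. In the limit, $\partial_s^i\partial_t^j\log F_\infty=0$, where $\partial_s^i\partial_t^j$ is the monomial of $P$ with least $j$.

We have $\log F_\infty=-\frac{\nu+1}2\log t+g(s/\sqrt t)$, with $g$ analytic on $\mathbb R$. The operator does not annihilate $s^kt^{-k/2}$ for $k>i$, so $g$ must be a polynomial. This contradicts $g(s)\sim-(\nu+1)\log|s|$ as $s\to-\infty$.

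2.3) *The polynomial $Q$ is a product of affine factors.* By 2.1 and 2.2, $\Phi$ is given by Eq. (9). Multiplying its annihilator by the cubic above gives a nonzero form $\tilde P$, of some degree $e$, with $\tilde P(\partial)\log Q=0$.

Let $Q_1$ be an irreducible complex factor of $Q$. Along $Q_1=0$, the pole term of order $e$ in this rational identity is a nonzero constant times $\tilde P(\nabla Q_1)/Q_1^e$. So $\tilde P(\nabla Q_1)$ vanishes on that curve. Its normal takes only finitely many directions, and it is therefore a line.

2.4) *The degree satisfies $n\le1$.*

In the normal case, $Q(a,0)=a^n$, so all $n$ affine factors are homogeneous. But $Q$ contains the term $\binom n2a^{n-2}b$, of degree $n-1$. Hence $n\le1$.

In the gamma case, $Q(0,b)=q_0b^n$ with $q_0\ne0$, so the factors are again homogeneous. Since $Q(a,0)=(a)_n$, we get $n\le1$.

In the beta and type IV cases, suppose $n\ge2$. The polynomial $Q$ vanishes at all lattice points of the triangle

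$$\{(-i,-j):\ i,j\ge0,\ i+j\le n-1\}.$$

Its leading form is $(a+b)^n\tilde q(a/(a+b))$. Since $\tilde q$ has degree $n$ and $\tilde q(0)\tilde q(1)\ne0$, none of the $n$ lines of $Q=0$ is parallel to a side.

Each side contains $n$ lattice points, so intersection with that side is a bijection from the lines to those points. In particular, every line meets all three closed sides. It is therefore real and passes through a vertex.

Each vertex lies on exactly one of the lines, and no line contains two vertices. Hence $n=3$, and the lines are the three medians. The median $a=b$ gives $\tilde q(1/2)=0$. This is a zero of the density at $u=1/2$ in the beta case, or at $u=0$ in the type IV case, contradicting 2.1.

2.5) *The parameters.* We now have $n\le1$, and $q$ has no root in the range or at a root of $D$. So $q$ is constant in the normal and type IV cases. It is proportional to $1+cu$ in the other two, with $c$ as in Table 1. Integrability gives the remaining parameter ranges. Standardizing $U$ in the normal case and rescaling it in the gamma case both act affinely on $z(U)$. $\square$

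### A.3 Proof of Theorem 3

**1) The "if" part.** In the beta family, Eq. (9) makes $K$ a finite sum of real ridge terms. Take one linear factor for each distinct direction, including both axes. Their product is a split annihilator of the form $P\partial_s\partial_t$.

**2) The "only if" part.** Take the least common multiple of the given split form and the factors belonging to the linear sources. This is a split form annihilating $\log\Phi$.

Choose coordinates in which $dz$ has no pole at infinity, so that $\deg D=3$. By (6), $D$ divides $\Pi$, whose roots are real and simple. So $dz$ has three distinct real poles. This is the beta case of (8), and Theorem 2 gives the law. $\square$

### A.4 Proof of Theorem 4

We compute the ranks in Section 5 as least degrees of annihilating forms.

1) In Case 1, Eq. (2) gives

$$K_{st}=\frac1{1-s},\qquad K_s=\frac{1+t}{1-s},\qquad K_t=k(t)-\log(1-s),$$

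where $k'(0)=\operatorname{Var}Y>0$. These are annihilated by $\partial_t$, $\partial_t^2$ and $\partial_s\partial_t$, respectively. The first is nonzero, and each of the other two has linearly independent first derivatives. The ranks are $(1,2,2)$.

2) In Case 2, $K=s^2/(2(1-2t))+k(t)$ for some series $k$. The series $K_{st}$, $K_s$ and $K_t$ are polynomials in $s$ of degrees $1$, $1$ and $2$, with leading coefficients nonpolynomial in $t$. Such a series of degree $j$ is annihilated by $\partial_s^{j+1}$. Its derivatives of total order $j$ have distinct degrees in $s$, so no nonzero form of degree at most $j$ annihilates it. The ranks are $(2,2,3)$.

3) In Cases 3–5, the third line of Eq. (9) has denominator $\Gamma(n+2-t)$. This cancels against $\mathbb EG^{-t}=\Gamma(n+2-t)/\Gamma(n+2)$, leaving

$$K=\log\Gamma(1+s+\mu t)+\log\Gamma\big(1-s-(\mu+1)t\big)+n\log\Big(1+\frac{s+(\mu-1)t}3\Big).$$

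The ridge terms are nonpolynomial. Their slopes are $\{0,1,-1\}$ in Case 3, $\{2,3\}$ in Case 4 and $\{1,2,3\}$ in Case 5. By Section 2.2, the ranks are $(2,3,2)$, $(2,2,2)$ and $(3,3,3)$. $\square$
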